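# The Distortion Exponent of Universal Distributed Quantization for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-shot, fixed-rate distributed quantization of compressed sensing (CS) measurements. Each of $L\ge2$ sensors takes $M>K$ measurements of a $K$-sparse Gaussian vector in $\mathbb R^N$, $N\ge 2K$. The vectors share their support and are not fully correlated. The fusion center knows the sensing matrices. The encoders are universal: one design must serve a set of matrices of positive Lebesgue measure, however small. For fixed dimensions and negligible measurement noise, we prove that the best mean-square error at total rate $R\to\infty$ is $2^{-2R/d+o(R)}$, where
$$d=LK+2-2\Big(\frac{2}{L+2}\Big)^{K-1}\ \text{ if } M\ge 2K,\qquad d=LK+2\ \text{ if } M<2K .$$
The usual count of degrees of freedom gives $d=LK$. The lower bound covers all vector quantizers, including those that use binning. It is attained by scalar quantizers with unequal bit depths. We also treat other error moments, and show that for a common source measured with little redundancy a penalty remains even when the matrices are known exactly.

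## 1. Introduction

A sensor network has to describe what it observes with few bits, and its sensors cannot usually consult each other. Compressed sensing (CS) suits this task because a sensor can take its measurements without knowing the subspace in which the signal lies. Only the fusion center (FC) needs to know how the measurements relate to the sparse coefficients. It is natural to ask how many bits this convenience costs.

For a single sensor, Goyal, Fletcher and Rangan [5] showed that scalar quantization of random measurements uses bits inefficiently, and Dai, Pham and Milenkovic [6] bounded the distortion of scalar and vector quantizers (VQs). Boufounos [7] introduced non-monotone quantizers that need no knowledge of the signal model. Their worst-case error is roughly $2^{-R/(2K)}$, against $2^{-R/K}$ for an encoder that knows the support. The survey [8] covers this line of work. At the level of sampling rates, Reeves and Gastpar [12] compared universal and basis-specific sensing.

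In the distributed setting, Baron *et al.* [3] introduced joint sparsity models, and binning-based schemes appear in [9]–[11]. Shirazinia, Chatterjee and Skoglund [1], [2] formulated one-shot distributed VQ for two sources with a common support. They gave a locally optimal design and a lower bound on the mean-square error (MSE). Their bound charges $\log_2\binom NK$ bits for the support and then applies the Gaussian two-terminal result [4], so its quantization term decays as $2^{-R/K}$. With $M>K$ clean measurements, this exponent is attained by encoders that know their matrices exactly and solve the CS problem themselves. To our knowledge, the optimal exponent without that knowledge has not been determined, even for one sensor.

We determine it, and find that the support does not cost a bounded number of bits. When a few coefficients are small, several supports explain the same indexes. This is rare, but the resulting error is far above the nominal resolution. Each possible number of small coefficients matters at its own scale, and these scales form a geometric sequence.

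All dimensions are fixed and the rate grows. Our contributions are: *(1) A lower bound on every error moment, for arbitrary encoders that must serve a positive-measure set of matrices. (2) A scalar design that matches it in the exponent when the noise is negligible and the measurements are sufficiently redundant; for the MSE with $L\ge2$ sources that are not fully correlated, any $M>K$ suffices. (3) The corresponding exponents for a common source and for worst-case error. (4) A lower bound for exactly known matrices, when a common source is measured with little redundancy.*

The proof of (1) borrows three ideas from geometric measure theory: the energy method for random slices [13], Córdoba's $L^2$ overlap estimate [14], and Wolff's two-ends reduction [15]. We prove the forms that we need.

## 2. Jointly Sparse Sources and CS Measurements

We use the model of [1], [3] with $L$ terminals, and assume $N\ge2K$ throughout. A support $S$ is drawn uniformly from the $K$-subsets of $\{1,\dots,N\}$. The sources and measurements are
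$$X_l=\Theta+Z_l,\qquad Y_l=\Phi_lX_l+W_l\in\mathbb R^M,\qquad l=1,\dots,L. \tag{1}$$
The vectors $\Theta,Z_1,\dots,Z_L$ vanish outside $S$. On $S$ their entries are independent centered Gaussians, of variance $\rho/(1+\rho)$ for $\Theta$ and $1/(1+\rho)$ for $Z_l$. The noise vectors $W_l\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the sources.

We write $X=(X_1,\dots,X_L)$ and $\Phi=(\Phi_1,\dots,\Phi_L)$, and use the Euclidean norm on stacked vectors. For $\rho<\infty$, the $LK$ nonzero entries of $X$ have a nondegenerate Gaussian density. The case $\rho=\infty$ is that of a *common source*.

We call $\Phi$ *generic* if every square submatrix of every $\Phi_l$ is nonsingular. Almost every $\Phi$ is generic. If $\rho<\infty$ and $M\le K$, the measurement laws for different supports are then mutually absolutely continuous, and the distortion cannot tend to zero. We therefore take $M>K$ when $\rho<\infty$.

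## 3. System Description

Terminal $l$ applies a Borel map $\mathsf E_l$ to $Y_l$, with at most $2^{R_l}$ values. The total rate is $R=\sum_lR_l$. The encoders may use randomness that is independent of the sources and matrices and is shown to the FC. The FC knows $\Phi$ and forms an estimate $\widehat X$. For $1\le p<\infty$, let
$$D_p(\mathsf E,\Phi)=\inf_{\text{decoders}}\mathbb E\|X-\widehat X\|^p. \tag{2}$$
The end-to-end MSE of [1] is $D_2/(LK)$.

We ask for encoders that perform well for all $\Phi$ in a fixed set $\mathcal G$ of positive Lebesgue measure, and call such a design *universal*. The encoders may depend on $\mathcal G$. If $\mathcal G$ contains most Gaussian matrices, this is the usual matrix-oblivious setting. If $\mathcal G$ is a tiny ball, the encoders are trained for a nominal matrix, as in [1], but must tolerate some calibration error.

We write $\mathbb P$ for the law of $\Phi$ with i.i.d. standard Gaussian entries. It has the same null sets as Lebesgue measure.

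## 4. Distortion Analysis

### 4.1 Main results

Put $\theta=p/(p+L)$ and
$$d_p=\begin{cases}LK+p\,(1-\theta^{K-1}),& M\ge2K,\\ LK+p,& K<M<2K.\end{cases} \tag{3}$$

**Theorem 1 (lower bound).** *Let $\rho<\infty$, $L\ge1$, $M>K$ and $0<d'<d_p$. Let $\mathcal G$ have positive measure. There is $\kappa>0$ such that, for all large $R$, every $\sigma\ge0$ and all encoders $\mathsf E$ of total rate $R$,*
$$\mathbb P\big\{\Phi\in\mathcal G:\ D_p(\mathsf E,\Phi)>2^{-pR/d'}\big\}\ge\kappa .$$

**Theorem 2 (achievability).** *Let $\rho<\infty$, $L\ge1$ and $M>K$. If $M<2K$, assume also $L(M-K)\ge p$. There are scalar quantizers of total rate $R$, independent of $\Phi$, and a constant $c$ such that, for every generic $\Phi$, all large $R$ and all $\sigma\le2^{-R/d_p}$,*
$$D_p(\mathsf E,\Phi)\le C_\Phi\,R^{c}\,2^{-pR/d_p}.$$

Under the hypotheses of Theorem 2, the best universal distortion is therefore $2^{-pR/d_p+o(R)}$. For $p=2$ and $L\ge2$ the extra condition always holds, which gives the formula in the abstract.

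Theorem 1 also shows that any sequence of encoders, one for each integer $R$, satisfies
$$\limsup_{R\to\infty}\tfrac1R\log_2D_p\ge-p/d_p\quad\text{for almost every }\Phi. \tag{4}$$
To see this, apply it to the set of $\Phi$ for which $D_p\le2^{-pR/d'}$ for all $R\ge R_0$. Designs with a better exponent, such as those that identify the support at the sensors, thus work only on a null set of matrices.

**Corollary 3.**

1. *(Common source.) If $\rho=\infty$ and $LM>K$, both theorems hold with $(L,M)$ replaced by $(1,LM)$, and genericity imposed on the stacked matrix. For $LM\ge2K$ the MSE has $d_2=K+2-2(2/3)^{K-1}$, whether the terminals encode separately or jointly.*
2. *(Worst case.) Let $M\ge2K$ and $\sigma=0$. Over all ensembles in the unit ball with a common support of size at most $K$, the best worst-case error of deterministic universal encoders is $2^{-R/(L(2K-1))+o(R)}$.*
3. *(Noise floor.) Let $\rho<\infty$, $L\ge2$ and $M>K$. As $\sigma\to0$, a universal design reaches MSE $\sigma^{2+o(1)}$ with $(d_2+o(1))\log_2(1/\sigma)$ bits, and no smaller leading constant suffices.*
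4. *(Unknown basis.) Suppose $Y_l=\Phi_l\Psi X_l+W_l$, where the $\Phi_l$ are known to all and the stacked matrix has rank $LM$, but the encoders do not depend on $\Psi\in\mathbb R^{N\times N}$. Under the hypotheses of Theorem 1, (4) holds for almost every $\Psi$.*

We prove Theorem 1 in Sections 4.2–4.4, and Theorem 2 and Corollary 3 in Section 5.

Sensors that are individually undersampled cannot identify the support even with perfect calibration. The next theorem shows that a penalty can then persist for known matrices.

**Theorem 4 (known matrices).** *Let $\rho=\infty$, $\sigma=0$ and $h=LM-K\ge2$, and let the stacked matrix be generic. Let $a$ be a multiple of $M$ with $h\le a<K-h$. All separate encoders, even those designed for this particular $\Phi$, satisfy*
$$D_2\ge c_\Phi\,2^{-2R/d''},\qquad d''=K+2-(h-2)\frac{LM-a}{a}.$$

Corollary 3(1) achieves $K+2$ in this setting, so Theorem 4 is exact in the exponent for $h=2$. For sensors with one measurement each, the gap is $O(h^2/K)$ when $h\le K/3$. The proof is in Section 4.5.

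### 4.2 Consequences of a small distortion

Suppose that Theorem 1 fails. Then there are encoders, along a sequence $R\to\infty$, for which the probability in its statement tends to zero.

Fix a realization of the noise and of the encoders' randomness, and reveal it to the FC. This gives deterministic separate encoders of the clean measurements. By Markov's inequality and Fubini's theorem, some realization has
$$D_p\le\epsilon^p:=R\,2^{-pR/d'}$$
on a set $\mathcal G_\epsilon\subset\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal G_\epsilon)\to0$. Note that $2^R=\epsilon^{-d'-o(1)}$.

This property passes to subsets of $\mathcal G$. We may thus assume that $\mathcal G$ and $\mathcal G_\epsilon$ are compact and consist of generic matrices. We will deduce $d'\ge d_p$. The constants in $\lesssim$ do not depend on $\epsilon$ or on the encoders.

A *cell* is a product of encoder regions, one for each terminal. Let $\mathcal C(z)$ be the cell containing $z\in(\mathbb R^M)^L$. There are at most $2^R$ cells, so every probability measure $\mu$ satisfies
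$$\mu\{z:\mu(\mathcal C(z))<t\}\le2^Rt. \tag{5}$$

An *$n$-space* is a product $U=U_1\times\dots\times U_L$ of $n$-dimensional subspaces of $\mathbb R^M$. Let $\mu_U$ be the law of $(r_l\omega_l)_l$, where $r_l$ is uniform on $[1,2]$, $\omega_l$ is uniform on the unit sphere of $U_l$, and all are independent. Random spaces have independent factors, and "uniform" means invariant under rotations.

For a support $S$, the clean measurements fill a $K$-space $V_S(\Phi)$. For $z\in V_S(\Phi)$, let $x_S(z)$ be the ensemble supported on $S$ with measurements $z$. By compactness of $\mathcal G$, the law of $Y$ given $S$ dominates a fixed multiple of $\mu_{V_S}$. Hence each $\Phi\in\mathcal G_\epsilon$ has a decoder $\hat x$ such that, for all $S$,
$$\int\|x_S(z)-\hat x(\mathcal C(z))\|^p\,d\mu_{V_S}(z)\lesssim\epsilon^p. \tag{6}$$

Fix $\gamma\in(0,1)$. We call a cell *thin in $V$* if $\mu_V(\mathcal C)<\epsilon^{LK-\gamma}$.

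**Lemma 5.** *The following hold uniformly for $\Phi\in\mathcal G_\epsilon$, $V=V_S(\Phi)$ and $V'=V_{S'}(\Phi)$.*

*(a) The cells that are not thin in $V$ have total $\mu_V$-measure $o(1)$.*

*(b) Consider the pairs $(z,z')\in V\times V'$ that lie in a common cell, thin in both $V$ and $V'$, and satisfy $\|x_S(z)-x_{S'}(z')\|\ge t$. Their $\mu_V\otimes\mu_{V'}$-measure is $\lesssim\epsilon^{LK-\gamma}(\epsilon/t)^p$.*

*Proof.* (a) Put $t=\epsilon^{1-\gamma/(2LK)}$. The points of a cell that are decoded with error at most $t$ lie in a ball of radius $O(t)$. Their measure is $\lesssim t^{LK}=\epsilon^{LK-\gamma/2}$. In a cell that is not thin, at least half of the mass therefore has error above $t$. By (6), such cells have total measure $\lesssim(\epsilon/t)^p\to0$.

(b) One of the two points is decoded with error at least $t/2$. By (6), such points have measure $\lesssim(\epsilon/t)^p$. The other point ranges over a thin cell. ∎

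### 4.3 Slices and collisions

The first lemma says that the part of a cell within distance $\delta$ of a typical point is not much larger than $\delta^L$ times a slice through that point.

**Lemma 6.** *Let $U$ be an $n$-space with $n\ge3$, and let $z\sim\mu_U$. Let $H$ be a uniform $(n-1)$-space in $U$ through $z$. As $\lambda\to\infty$,*
$$\Pr\big\{\mu_U(\mathcal C(z)\cap B(z,\delta))>\lambda\,\delta^L\mu_H(\mathcal C(z))\big\}\to0,$$
*uniformly in $\delta>0$ and in the partition into cells. Here $B(z,\delta)$ is an open ball.*

*Proof.* Generate $H_l$ as $F_l+\mathbb Rz_l$, where $F_l$ is an independent uniform subspace of codimension two in $U_l$. Condition on $F$.

The hyperplanes containing $F_l$ are indexed by an angle, so $H$ is indexed by a uniform vector of angles $\varphi(z)$. Let $\tilde\mu_\varphi$ be the law of $z$ given $\varphi$. Its density with respect to $\mu_H$ is a constant multiple of $\prod_l\operatorname{dist}(\omega_l,F_l)$. Hence $\tilde\mu_\varphi\lesssim\mu_H$.

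The set $\mathcal N=\{z:\operatorname{dist}(z_l,F_l)\ge\tau\text{ for all }l\}$ has measure $1-O(\tau^2)$. Tile $U$ by cubes $J$ of side $\delta$, and let $J^*$ be the concentric cube of side $3\delta$. The angles $\varphi(J\cap\mathcal N)$ form a set of measure $\lesssim(\delta/\tau)^L$. Therefore
$$\mathbb E\left[1_{\mathcal N}\frac{\mu_U(\mathcal C(z)\cap B(z,\delta))}{\tilde\mu_{\varphi(z)}(\mathcal C(z))}\right]\le\sum_{\mathcal C,J}\mu_U(\mathcal C\cap J^*)\int\frac{\tilde\mu_\varphi(\mathcal C\cap J\cap\mathcal N)}{\tilde\mu_\varphi(\mathcal C)}\,d\varphi\lesssim(\delta/\tau)^L .$$
The probability in the statement is thus $\lesssim\tau^2+\tau^{-L}/\lambda$. Let $\tau\to0$ slowly. ∎

We next show that a large cell is shared by the subspaces of two different supports. A first-moment count is not enough, since the shared cells might occur only for matrices outside $\mathcal G$. The following second-moment bound rules this out. It concerns a single terminal.

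**Lemma 7.** *Let $1\le k\le K-1$, let $U$ be a subspace of dimension $n=K+k$, and put $\mu=\mu_U$. Fix $\xi\in(0,1)$ and put $\eta=1/\ln(1/\epsilon)$. Any finite partition of $U$ into regions has a finite family of disjoint pieces $P$ with the following properties.*

*(a) The pieces cover all but $\eta$ of the mass. Each lies in one region $\mathcal C$ and satisfies $\mu(P)\ge\epsilon^{o(1)}\mu(\mathcal C)^{1+\xi}$.*

*(b) The directions $z/\|z\|$, $z\in P$, lie in a ball of radius $r_P\le\eta$.*

*(c) Let $V,V'$ be independent uniform $K$-dimensional subspaces of $U$, and put*
$$Z(V,V')=\sum_P\frac{\mu_V(P)\mu_{V'}(P)}{\mu(P)}.$$
*For $A\ge1$, let $\mathcal T_A$ be the event that $V+V'=U$ and $\operatorname{dist}(z,V\cap V')\le A\operatorname{dist}(z,V')$ for all $z\in V$. Then $\mathbb E[Z^2\,1_{\mathcal T_A}]\le C(A,\xi,K)$.*

*Proof.* We build the pieces greedily inside each region $\mathcal C$ of positive mass. Suppose that the remaining part has mass $m>\eta\,\mu(\mathcal C)$. For a ball of radius $r\le\eta$, divide the remaining mass whose direction lies in that ball by $r^\xi$. Choose a ball that attains at least half the supremum of this ratio, and remove the corresponding set as a piece $P$. Taking the first such ball in a fixed countable list of rational balls makes the construction measurable in $U$.

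Covering the sphere shows that the supremum is $\gtrsim\eta^nm$. Since $n\ge3$,
$$\eta^nm\,r_P^\xi\lesssim\mu(P)\lesssim r_P^2 .$$
Hence $r_P\gtrsim\eta^nm$ and $\mu(P)\gtrsim(\eta^nm)^{1+\xi}$. The procedure terminates, and (a) and (b) hold. The choice of the ball also gives
$$\mu\{z\in P:\ z/\|z\|\in B(\omega,r)\}\le2(r/r_P)^\xi\mu(P)\quad\text{for all }\omega,r. \tag{7}$$

For (c), let $\alpha(z,w)$ be the sine of the angle between $z$ and $w$. This is a metric on lines. The angle between two independent samples from $\mu_V$ has density proportional to $\sin^{K-2}$, whereas for $\mu$ the density is proportional to $\sin^{n-2}$. By rotation invariance,
$$\mathbb E[\mu_V\otimes\mu_V]=g\cdot(\mu\otimes\mu),\qquad g=\text{const}\cdot\alpha^{-k}.$$
Consequently
$$\mathbb EZ^2=\sum_{P_1,P_2}\frac{\big(\iint_{P_1\times P_2}g\,d\mu\,d\mu\big)^2}{\mu(P_1)\mu(P_2)}. \tag{8}$$
By Cauchy–Schwarz this is at most a constant times $\int_0^\pi\sin^{K-k-2}t\,dt$, which is finite for $k\le K-2$.

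Now let $k=K-1$. On $\mathcal T_A$, the intersection $V\cap V'$ is a line. A piece $P$ that meets both $V$ and $V'$ lies within $\alpha$-distance $O(Ar_P)$ of this line. Suppose that $P_1$ and $P_2$ both contribute to $Z$ and that $r_{P_2}\le r_{P_1}$. Then $P_2$ lies in an $\alpha$-ball $B_1$ of radius $O(Ar_{P_1})$ around a fixed point of $P_1$.

Keep only these terms in (8), and apply Cauchy–Schwarz in $P_2$:
$$\mathbb E[Z^21_{\mathcal T_A}]\le2\sum_{P_1}\frac1{\mu(P_1)}\iint_{P_1\times P_1}\int_{B_1}g(z,w)g(z',w)\,d\mu(w)\,d\mu(z)\,d\mu(z').$$
Here $n-1=2k$, so an $\alpha$-ball of radius $r$ has measure $\lesssim r^{2k}$. The points $w$ within $\alpha(z,z')/2$ of $z$ or $z'$ contribute $O(1)$ to the inner integral. Each larger dyadic shell around $z$ or $z'$ also contributes $O(1)$. The inner integral is therefore
$$\lesssim1+\log^+\frac{Ar_{P_1}}{\alpha(z,z')}.$$
By (7), the average of this over $P_1\times P_1$ is $O(1+\log A+1/\xi)$. Finally, $\sum\mu(P_1)\le1$. ∎

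We return to $L$ terminals. Let $U$ be a uniform $(K+k)$-space, with $1\le k\le K-1$. We use two reference laws:

- $\nu$ is the law of two independent uniform $K$-spaces $(V,V')$ in $U$.
- $\nu_0$ is the law of $(z,V,V')$, where $z\sim\mu_U$ and $V,V'$ are independent uniform $K$-spaces in $U$ through $z$.

Under both laws, $V+V'=U$ almost surely.

**Lemma 8.** *Let $S,S'$ be supports such that $U=V_S+V_{S'}$ is a $(K+k)$-space for generic $\Phi$. Put $\pi(\Phi)=(V_S,V_{S'})$. Let $\Phi\sim\mathbb P$, and let $z$ be a random point of $V_S\cap V_{S'}$. Assume that the laws of $\pi(\Phi)$ and $(z,\pi(\Phi))$ are absolutely continuous with respect to $\nu$ and $\nu_0$, respectively.*

*Fix $0\le a<b$, and let $\delta=\delta(\epsilon)\ge0$. Let $\mathcal A_\epsilon$ be sets of pairs $(U,z)$ on which*
$$\mu_U(\mathcal C(z))\ge\epsilon^a,\qquad\mu_U(\mathcal C(z)\cap B(z,\delta))\le\epsilon^b .$$
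*Suppose that $\mathbb P\{\Phi\in\mathcal G,\ (U,z)\in\mathcal A_\epsilon\}\not\to0$. Then along a subsequence there are $\Phi\in\mathcal G_\epsilon$, with $(V,V')=\pi(\Phi)$, such that*
$$(\mu_V\otimes\mu_{V'})\big\{(U,z)\in\mathcal A_\epsilon,\ \|z-z'\|\ge\delta,\ \mathcal C(z)=\mathcal C(z')\text{ is thin in }V\text{ and }V'\big\}\ge\epsilon^b. \tag{9}$$

*Proof.* **Step 1: good pairs of spaces.** Pass to a subsequence on which the assumed probability is at least $2c_0>0$. Let $f$ be the $\nu$-density of the image of $\mathbb P|_{\mathcal G}$ under $\pi$. Choose a compact set $\mathcal K\subset\pi(\mathcal G)\cap\{f>0\}$ with $\mathbb P\{\Phi\in\mathcal G,\ \pi(\Phi)\notin\mathcal K\}\le c_0$. By absolute continuity,
$$\nu_0\{(U,z)\in\mathcal A_\epsilon,\ (V,V')\in\mathcal K\}\gtrsim1. \tag{10}$$

Put $\mathcal K_\epsilon=\pi(\mathcal G_\epsilon)$. Then $\int_{\mathcal K\setminus\mathcal K_\epsilon}f\,d\nu\le\mathbb P(\mathcal G\setminus\mathcal G_\epsilon)\to0$, so $\nu(\mathcal K\setminus\mathcal K_\epsilon)\to0$. Let $\mathcal K'$ be the $C\eta$-neighborhood of $\mathcal K$, for a large constant $C$. Since $\mathcal K$ is compact and $\eta\to0$,
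$$\nu(\mathcal K'\setminus\mathcal K_\epsilon)\to0. \tag{11}$$

**Step 2: a coupling.** Given $U$, apply Lemma 7 at each terminal, and call a product of the resulting pieces a piece. Put $\zeta=(b-a)/2$. If $\xi$ is small enough, the piece $P(z)$ containing $z$ satisfies
$$\mu_U(P(z))\ge\epsilon^{b-\zeta}\quad\text{on }\mathcal A_\epsilon. \tag{12}$$

Draw $(z,V,V_0')$ from $\nu_0$. Discard the outcome if $z$ lies in no piece, which has probability at most $L\eta$. Otherwise draw $z'$ from $\mu_U(\cdot\mid P(z))$. At each terminal, apply to $V'_{0,l}$ the plane rotation that takes the direction of $z_l$ to that of $z_l'$. Call the resulting space $V'$.

Given $(U,z,z')$, the spaces $V$ and $V'$ are independent and uniform through $z$ and $z'$, respectively. The resulting sub-probability measure is therefore
$$d\mathbb Q=d\nu(V,V')\sum_P\frac{1_P(z)1_P(z')}{\mu_U(P)}\,d\mu_V(z)\,d\mu_{V'}(z'). \tag{13}$$
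The rotations are within $O(\eta)$ of the identity. By (10), with $\mathbb Q$-measure $\gtrsim1$ we have $(U,z)\in\mathcal A_\epsilon$ and $(V,V')\in\mathcal K'$.

**Step 3: removing three small events.**

First, by (12), the conditional probability of $\|z-z'\|<\delta$ is at most $\epsilon^\zeta$ on $\mathcal A_\epsilon$.

Second, the $\nu$-density of $(V,V')$ under $\mathbb Q$ is the product of the $L$ functions $Z$ from Lemma 7. By compactness, for small $\epsilon$ all pairs in $\mathcal K'$ that span a $(K+k)$-space satisfy $\mathcal T_A$ at each terminal, with one constant $A$. The density is thus bounded in $L^2(\mathcal K',\nu)$. Cauchy–Schwarz and (11) give $\mathbb Q\{(V,V')\in\mathcal K'\setminus\mathcal K_\epsilon\}\to0$.

Third, under $\mathbb Q$ each of $(V,z)$ and $(V',z')$ is dominated by the law of a uniform $K$-space and a point drawn from its measure $\mu$. By Lemma 5(a), the event that $(V,V')\in\mathcal K_\epsilon$ but the cell is not thin in both spaces has measure $o(1)$.

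Hence, with $\mathbb Q$-measure $\gtrsim1$, we have $(V,V')\in\mathcal K_\epsilon$ and the event in (9) occurs. By (12) and (13), some pair in $\mathcal K_\epsilon$ gives that event a measure $\gtrsim\epsilon^{b-\zeta}$. This exceeds $\epsilon^b$ for small $\epsilon$. ∎

In both applications below, the radii $\|z_l\|$ are uniform on $[1,2]$ and independent of everything else. The absolute continuity hypothesis then holds for the following reason. The group $GL(M)^L$ acts transitively on the pairs $(V,V')$ whose sum is a $(K+k)$-space, and also on such pairs marked with directions in $V\cap V'$. All the laws involved are quasi-invariant under this action. Quasi-invariant measures on a homogeneous space have the same null sets.

### 4.4 Proof of Theorem 1

**The case $M\ge2K$.** For $0\le k\le K-1$, put $e_k=LK+p(1-\theta^k)$. Then $e_0=LK$ and $e_{K-1}=d_p$. The choice of $\theta$ gives
$$e_k=e_{k-1}+L\theta^k. \tag{14}$$

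Draw $\Phi\sim\mathbb P$. Let $U^k$ be spanned, at each terminal, by the first $K+k$ columns of $\Phi_l$. Let $z_l$ point along the first column, with an independent radius uniform on $[1,2]$. Given $U^k$, the point $z$ has law $\mu_{U^k}$. Given $(U^k,z)$, the space $U^{k-1}$ is uniform in $U^k$ through $z$.

Put $v_k=\mu_{U^k}(\mathcal C(z))$. We claim that for every small $\beta>0$,
$$\mathbb P\{\Phi\in\mathcal G,\ v_k\ge\epsilon^{e_k-\beta}\}\to0. \tag{15}$$

For $k=0$, condition on $U^0$. If $\Phi\in\mathcal G_\epsilon$, then $U^0$ is one of the spaces to which Lemma 5(a) applies. This proves (15).

Assume (15) for $k-1$, and put $\delta=\epsilon^{\theta^k}$. Apply Lemma 6 with $\lambda=\epsilon^{-\beta/4}$, and the induction hypothesis with $\beta/4$. By (14), outside an event of probability $o(1)$, $\Phi\in\mathcal G$ implies
$$\mu_{U^k}(\mathcal C(z)\cap B(z,\delta))\le\epsilon^{-\beta/4}\,\delta^L\,\epsilon^{e_{k-1}-\beta/4}=\epsilon^{e_k-\beta/2}.$$

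If (15) fails for $k$, Lemma 8 applies with $a=e_k-\beta$, $b=e_k-\beta/2$ and
$$S=\{1,\dots,K\},\qquad S'=\{1,\dots,K-k\}\cup\{K+1,\dots,K+k\}.$$
The pairs in (9) satisfy $\|x_S(z)-x_{S'}(z')\|\gtrsim\delta$. Lemma 5(b) with $\gamma=\beta/4$ then gives
$$\epsilon^{e_k-\beta/2}\lesssim\epsilon^{LK-\beta/4}(\epsilon/\delta)^p=\epsilon^{e_k-\beta/4}.$$
This is false for small $\epsilon$, so (15) holds for $k$.

Finally, (5) and (15) with $k=K-1$ give $\mathbb P(\mathcal G)-o(1)\le2^R\epsilon^{d_p-\beta}$. Hence $d'\ge d_p-\beta$, and $\beta$ is arbitrary.

**The case $K<M<2K$.** Put $k=M-K$. Choose supports with $|S\setminus S'|=k+1$. Then $V_S+V_{S'}$ is the whole space $U=(\mathbb R^M)^L$, and $V_S\cap V_{S'}$ is a $(K-k)$-space. Given $\Phi$, draw $z$ from $\mu_{V_S\cap V_{S'}}$. Its marginal law is $\mu_U$.

Let $\Gamma(\Phi)$ be the span of the columns of $\Phi_1$ indexed by $S\cap S'$. It has dimension only $K-k-1$. Shrink $\mathcal G$ to a positive-measure compact subset of a small ball around one of its points $\Phi^0$, and put
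$$\mathcal Z=\{z:\operatorname{dist}(z_1,\Gamma(\Phi^0))\ge1/2\}.$$
Then $\mathbb P\{\Phi\in\mathcal G,\ z\in\mathcal Z\}>0$.

For $\Phi\in\mathcal G$ and $z\in\mathcal Z\cap V_S$ with $\|z_1\|\le2$, we have $\operatorname{dist}(z_1,\Gamma(\Phi))\ge1/4$. The entries of $x_S(z)$ on $S\setminus S'$ thus have norm $\gtrsim1$. It follows that $\|x_S(z)-x_{S'}(z')\|\gtrsim1$ for every $z'\in V_{S'}$.

Let $\mathcal A_\epsilon=\{z\in\mathcal Z,\ \mu_U(\mathcal C(z))\ge\epsilon^{d_p-2\beta}\}$. Suppose that $\mathbb P\{\Phi\in\mathcal G,\ \mathcal A_\epsilon\}\not\to0$. Apply Lemma 8 with $\delta=0$ and $b=d_p-\beta$, and then Lemma 5(b) with $\gamma=\beta/2$. This gives
$$\epsilon^{d_p-\beta}\lesssim\epsilon^{LK+p-\beta/2}=\epsilon^{d_p-\beta/2},$$
which is false. So that probability tends to zero, and (5) yields
$$\mathbb P\{\Phi\in\mathcal G,\ z\in\mathcal Z\}-o(1)\le2^R\epsilon^{d_p-2\beta}.$$
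Again $d'\ge d_p$. ∎

### 4.5 Proof of Theorem 4

Here the measurements of the other terminals supply the uncertainty that $\Phi$ supplied above. It suffices to treat deterministic encoders. Put $n=LM$ and $D_2=\epsilon^2$.

Fix a group of terminals that holds $a$ measurements $z$ and has total rate $R_{\rm g}$. Give the other $n-a$ measurements $w$ to the FC. In this proof, $\mathcal C$ ranges over the at most $2^{R_{\rm g}}$ cells of the group.

Choose supports with $|S\setminus S'|=h+1$. Their measurement spaces $V,V'\subset\mathbb R^n$ span $\mathbb R^n$. Each is given by $h$ equations:
$$V=\{Hz=Gw\},\qquad V'=\{H'z=G'w\}.$$
Since $n-a\le K$, genericity excludes any relation among the coordinates of $w$ on $V$ or on $V'$. Thus $H$ and $H'$ have rank $h$.

The $K-h-1\ge a$ common columns span a space $\Gamma\subset V\cap V'$ that projects onto all of $\mathbb R^a$. No nontrivial combination of the $2h$ independent equations can therefore involve $z$ alone. We may hence use coordinates $w=(u,u',v)$ with $u=Gw$ and $u'=G'w$.

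Choose a point $(z^0,w^0)\in(V\cap V')\setminus\Gamma$, and small balls $B$ around $z^0$ and $B_v$ around $v^0$. Restrict attention to $z\in B$ and $(u,u',v)\in HB\times H'B\times B_v$. The corresponding signals on $S$ and on $S'$ form two sets at positive distance. Under $S$, the variables $(z,u',v)$ have a density bounded below on this range. The same holds for $(z,u,v)$ under $S'$.

Let $m_{\mathcal C}(u)$ and $m'_{\mathcal C}(u')$ be the densities of the images of Lebesgue measure on $\mathcal C\cap B$ under $H$ and $H'$. Whatever the FC outputs, it is far from one of the two sets of signals. Therefore
$$\epsilon^2\gtrsim\sum_{\mathcal C}\iint\min\{m_{\mathcal C}(u),m'_{\mathcal C}(u')\}\,du\,du'. \tag{16}$$

If $a>h$, a set of volume $m$ in dimension $a-h$ has mean-square distance $\gtrsim m^{2/(a-h)}$ from any point. By Markov's inequality, there is a set $B'\subset B$ of at least half the volume on which
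$$m_{\mathcal C(z)}(Hz)\lesssim\epsilon^{a-h},\qquad m'_{\mathcal C(z)}(H'z)\lesssim\epsilon^{a-h}.$$
For $a=h$ these bounds are immediate.

Replace $B$ by $B'$ in the definition of the densities. This preserves (16), and both densities are now $\lesssim\epsilon^{a-h}$ everywhere. Their minimum is thus $\gtrsim\epsilon^{h-a}$ times their product. By Cauchy–Schwarz,
$$\epsilon^2\gtrsim\epsilon^{h-a}\sum_{\mathcal C}|\mathcal C\cap B'|^2\gtrsim\epsilon^{h-a}\,2^{-R_{\rm g}}.$$
So $R_{\rm g}\ge(a-h+2)\log_2(1/\epsilon)-O(1)$. The average of $R_{\rm g}$ over all groups is $aR/n$, and $n(a-h+2)/a=d''$. ∎

## 5. Practical Quantizer Design

### 5.1 The bit allocation

Fix a target accuracy $\epsilon$. Put $\Lambda=\ln(1/\epsilon)$ and $h=\min\{M-K,K-1\}$. Define exponents $1=t_0\ge t_1\ge\dots\ge t_h$ as follows.

- If $M\ge2K$, take $t_j=\theta^j$.
- If $M<2K$, take $t_j=\max\{\theta^j,t\}$, with $t\in(0,1]$ chosen so that $L\sum_{j=1}^ht_j=p$. This is possible because $L\sum_{j=1}^h\theta^j<p\le Lh$.

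In both cases,
$$L\sum_{j=1}^kt_j+p\,t_k\ge p\quad(0\le k\le h),\qquad LK+L\sum_{j=1}^ht_j=d_p. \tag{17}$$

Every terminal uses the same scalar quantizers on $[-\Lambda,\Lambda]$, with one extra index for overload.

1. Measurements $1,\dots,K$ are quantized uniformly with step $\epsilon$.
2. Measurement $K+j$, for $1\le j\le h$, is quantized uniformly with step $\epsilon^{t_j}$.
3. If $M\ge2K$, measurement $2K$ is quantized logarithmically, with thresholds $\pm\epsilon(1+1/\Lambda)^i$, $i\ge0$. This takes $O(\Lambda^2)$ levels.

Any further measurements are dropped. By (17), the total rate is $d_p\log_2(1/\epsilon)+O(\log\Lambda)$.

The FC uses consistent reconstruction. It outputs any ensemble $\hat x$ that is supported in a $K$-set $S'$, has $\|\hat x\|\le\Lambda^{3/4}$, and reproduces the received indexes for some noise with entries at most $\epsilon$ in magnitude. If there is none, it outputs zero. This requires one convex feasibility test for each candidate support.

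### 5.2 Proof of Theorem 2

Assume $\sigma\le\epsilon/\Lambda$. Outside an event of probability $e^{-\Omega(\Lambda^{3/2})}$, we have $\|X\|\le\Lambda^{3/4}$ and all noise entries are at most $\epsilon$ in magnitude. The exceptional event contributes $o(\epsilon^p)$ to the distortion.

Off that event, for small $\epsilon$, there is no overload and a consistent estimate exists. The errors $u_l=X_l-\hat x_l$ satisfy
$$|(\Phi_lu_l)_i|\le3\epsilon\quad(i\le K),\qquad|(\Phi_lu_l)_{K+j}|\le3\epsilon^{t_j}\quad(1\le j\le h). \tag{18}$$
There are finitely many pairs $(S,S')$, so we bound the contribution of each. Put $T=S\setminus S'$ and $k=|T|$. Note that $u_l=X_l$ on $T$.

**Probability of decoding to $S'$.** Use the first $K$ inequalities in (18) to eliminate the coordinates in $S'$ from the next $k'=\min\{k,h\}$ inequalities. This gives
$$|(G_lX_{l,T})_j|\lesssim\epsilon^{t_j},\qquad1\le j\le k'.$$
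The $k'\times k$ matrix $G_l$ is a Schur complement of $\Phi_l$, and has full row rank by genericity. Since $\rho<\infty$, these $Lk'$ Gaussian variables have a bounded joint density. The probability is therefore
$$\lesssim\epsilon^{L(t_1+\dots+t_{k'})}. \tag{19}$$

**Size of the error.** There are three cases.

If $k\le h$, the first $K+k$ rows of $\Phi_l$ are invertible on $S\cup S'$. Hence $\|u_l\|\lesssim\epsilon^{t_k}$. By (17) and (19), the contribution is $\lesssim\epsilon^p$.

If $k>h$ and $M<2K$, the probability (19) is $\lesssim\epsilon^p$. The error is at most $2\Lambda$, so the contribution is $\lesssim\Lambda^p\epsilon^p$.

If $k>h$ and $M\ge2K$, then $k=K$ and the supports are disjoint. In particular $\|X_l\|\le\|u_l\|$. The logarithmic quantizer gives
$$|(\Phi_lu_l)_{2K}|\lesssim\epsilon+\|X_l\|/\Lambda .$$
Inverting the first $2K$ rows yields $\|u_l\|\lesssim\epsilon^{t_h}+\|u_l\|/\Lambda$. Hence $\|u_l\|\lesssim\epsilon^{t_h}$ for small $\epsilon$, and the contribution is again $\lesssim\epsilon^p$.

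Thus $D_p\lesssim\Lambda^p\epsilon^p$. Given $R$, choose $\epsilon=R^{c_1}2^{-R/d_p}$ with a large constant $c_1$. The rate is then at most $R$, and $\sigma\le2^{-R/d_p}$ implies $\sigma\le\epsilon/\Lambda$. ∎

### 5.3 Proof of Corollary 3

1. Stack the terminals. Separate encoders are a special case of one joint encoder, so Theorem 1 applies. The quantizers of Section 5.1 are scalar, so they can be shared out among the terminals.

2. For achievability take all $t_j=1$. The error estimates above give $\|u_l\|\lesssim\epsilon$ for every pair of supports, at rate $L(2K-1)\log_2(1/\epsilon)+O(\log\Lambda)$. For the converse, the proof of Theorem 1 uses the source only through (6), which involves ensembles of bounded norm. After rescaling, a worst-case error $\epsilon$ implies (6) for every $p$. Finally, $d_p\to L(2K-1)$ as $p\to\infty$.

3. Apply Theorem 2 with $R=d_2\log_2(1/\sigma)$, and Theorem 1 for the converse. An FC that is given the support and the unquantized measurements still has MSE $\gtrsim\sigma^2$, so this is the noise floor.

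4. The linear map $\Psi\mapsto(\Phi_l\Psi)_l$ is onto, so preimages of null sets are null. ∎

## 6. Numerical Examples

The table evaluates the formulas for two terminals, $\rho<\infty$ and clean measurements. Each entry is the leading number of bits, in total, needed to halve the root-mean-square error, or the worst-case error in the last row.

| Design | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| Known matrices, $M>K$ (exponent of the bound in [1]) | 4 | 6 | 8 | 10 |
| Universal, $M\ge2K$ | 5 | 7.5 | 9.75 | 11.875 |
| Universal, $K<M<2K$ | 6 | 8 | 10 | 12 |
| Universal, $M\ge2K$, separate decoding | 5.33 | 8.22 | 10.81 | 13.21 |
| Universal, $M\ge2K$, worst case | 6 | 10 | 14 | 18 |

The experiments in [1] use $K=2$. For $M\ge4$, the best universal MSE then decays as $2^{-2R/5}$, whereas the bound of [1] decays as $2^{-R/2}$. To reach $b$ bits of accuracy, each sensor spends $b$, $b$ and $b/2$ bits on three measurements, with an overhead of $O(\log b)$ bits. For general $K$, each additional measurement receives half as many bits as the one before it.

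The exponent does not depend on $\rho<\infty$. Joint decoding nevertheless improves it for $K\ge2$, even at $\rho=0$. The reason is that a position is hard to detect only when its coefficients are small at all terminals at once. For $M\ge2K$, the total excess over $LK$ stays below two however many sensors there are, whereas with separate decoding it grows linearly in $L$.

## 7. Conclusions

We determined the high-rate MSE exponent of universal one-shot distributed quantization for $L\ge2$ jointly sparse Gaussian sources, with fixed dimensions, $M>K$, finite correlation ratio and negligible noise. For $K\ge2$, any fixed tolerance to calibration error changes the exponent from its known-support value. At the level of the exponent, vector quantization and binning gain nothing over scalar quantizers with suitable bit depths.

The results are asymptotic in the rate, and do not identify the subexponential factor or its dependence on $N$. For $M<2K$ and $L(M-K)<p$ we have only the lower bound. For a common source with exactly known matrices and individually undersampled sensors, Theorem 4 is tight only when there are two redundant measurements, and the general case remains open.
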